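# Charge pump phase-locked loop: asymptotic formula for the pull-in time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The charge pump phase-locked loop (CP-PLL) is a standard circuit of frequency synthesis, and the time it needs to lock after a frequency step is one of its main specifications. We prove an asymptotic formula for this time in the exact switching model of the second-order loop, cycle slipping included. We assume that the normalized gain is less than one, that the filter time constant is long compared with the reference period, and that the frequency ratio lies in a fixed range. The error bound is uniform in the damping. At fixed gain and large capacitance the oscillator passes through a devil's staircase of temporary locks at rational multiples of the reference frequency, whose durations are found explicitly. The usual averaged model is recovered as the gain tends to zero, and it fails to leading order at every fixed gain. Two limiting cases are extended to passive RC filters of any order.

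## I. Introduction

A phase-locked loop is a feedback circuit that makes a voltage controlled oscillator (VCO) follow a reference signal. In synthesizers and clock generators the loop is usually closed by a three-state phase-frequency detector (PFD) and a charge pump [1], [2]. A designer needs to know for which reference frequencies such a loop locks, and how long locking takes.

F. Gardner [3] linearized the CP-PLL near lock and conjectured that its transients are close to those of an equivalent continuous loop. M. van Paemel [4] gave a nonlinear discrete model. N. Kuznetsov et al. [5] corrected it in the modes of cycle slipping and VCO overload, and defined the pull-in time for the corrected model. The hold-in range of this model and an upper estimate of its pull-in range were found in [6].

For particular designs the pull-in time can be simulated [4], [5], [7] or bounded by reachability analysis [8]. Analytical estimates rely on the *averaged model*, in which the PFD output is replaced by its mean for two free-running signals (see, e.g., [1], [2]). We know of no proved formula for the switching model.

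Here such a formula is obtained. Let the loop filter be $R+1/(Cs)$, and let the normalized gain $\alpha$ be less than one. Suppose that $RC$ is long compared with the reference period and that $\omega_{\rm ref1}/\omega_{\rm ref2}$ lies in a fixed range. After a step from $\omega_{\rm ref1}$ to $\omega_{\rm ref2}$ that exceeds the tolerance, the PFD pulses shrink to a fraction $\varepsilon$ of the period in the time

$$T_{\rm ref1\to ref2}\approx RC\int_{\omega_{\rm ref1}/\omega_{\rm ref2}}^{1\mp\alpha\varepsilon}\frac{dw}{\nu(w)-w}.\tag{1}$$

The function $\nu$ is an explicit devil's staircase. Theorem 1 bounds the error in (1), and Theorem 2 shows that each plateau of $\nu$ is a temporary lock at a wrong frequency. Section VIII compares (1) with the averaged model. Theorem 3 treats higher-order loops at high reference frequency, and their acquisition stage at small gain and large capacitance.

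The starting point is that the cycle-slipping terms of [5] define a slowly varying *contracted rotation*. For constant parameters this map is well known. Its rotation number was found in [9], [10], its conjugacy to a rotation in [11], and the set of parameters with irrational rotation number is studied in [12]. It also describes leaky sigma-delta modulators [13]. Our task is to follow the loop through all the resonances of this map, with estimates that survive as the contraction vanishes.

## II. A model of the CP-PLL in the signal space

We use the model of [5]. Let $I_p$ be the pump current, $v_c$ the capacitor voltage, $K_{\rm vco}$ the VCO gain and $\omega_{\rm vco}^{\rm free}$ its free-running frequency. Phases are measured in cycles and time in reference periods $T_{\rm ref}$. Put

$$w=T_{\rm ref}(\omega_{\rm vco}^{\rm free}+K_{\rm vco}v_c),\quad \alpha=K_{\rm vco}I_pRT_{\rm ref},\quad b=\frac{K_{\rm vco}I_pT_{\rm ref}^2}{C},\quad \sigma=\frac\alpha b=\frac{RC}{T_{\rm ref}}.\tag{2}$$

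In the notation of [5], $b=2\beta$. The damping factor is $\zeta=\alpha/(2\sqrt b)$. The VCO phase $\theta$ and the PFD state $i\in\{-1,0,1\}$ satisfy

$$\dot w=bi,\qquad \dot\theta=\max(0,\,w+\alpha i).\tag{3}$$

Reference edges occur at integer $t$, and VCO edges occur when $\theta$ reaches an integer. A reference edge raises $i$ by one and a VCO edge lowers it by one, unless $i$ would leave $\{-1,0,1\}$. Simultaneous edges set $i=0$.

Write $\{x\}=x-\lfloor x\rfloor$. The phase error $\varphi=i+\{t\}-\{\theta\}$ lies in $(-2,2)$. It obeys $\dot\varphi=1-\dot\theta$, except at *slips*, where it jumps by one towards zero from a value with $|\varphi|\ge1$. Also,

$$i=\lceil\varphi-\{t\}\rceil,\qquad \int_0^1\lceil y-s\rceil\,ds=y\quad\text{for every real }y.\tag{4}$$

### A. Pull-in time

The process starts at $t_0\in[0,1)$ with $w(t_0)=w_0$. Following the lock criterion of [5], let $N_\varepsilon$ be the time at which the last PFD pulse wider than $\varepsilon$ ends. If there is no such pulse, put $N_\varepsilon=0$.

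A *frequency step* from ideal lock corresponds to $i=\varphi=0$, $w_0=\omega_{\rm ref1}/\omega_{\rm ref2}$ and $T_{\rm ref}=1/\omega_{\rm ref2}$. Then $T_{\rm ref1\to ref2}=N_\varepsilon T_{\rm ref}$. The pull-in time of [5] is the maximum of this quantity over a range of frequencies.

### B. Assumptions

Fix $W\ge2$ and assume that

$$1/W\le w_0\le W,\qquad 0<\alpha<1,\qquad \sigma\ge\sigma_0,\qquad 0<\varepsilon\le1/20.\tag{5}$$

Here $\sigma_0$ is sufficiently large. The letter $c$ denotes sufficiently small positive constants. These constants, $\sigma_0$ and the constants in $O(\cdot)$ depend only on $W$. The constants in $O_\alpha(\cdot)$ may also depend on $\alpha$. We write $U=|w-1|$ and $I=[1/(2W),2W]$.

## III. Derivation of a discrete time model of the out-of-lock mode

For later use with higher-order filters, in this section and in Section V-B the VCO frequency may contain an additional term $z(t)$ with $|z|\le\gamma\le1/(4W)$. Put $a=\alpha+10\gamma$. The condition on $\sigma$ is then replaced by $b\le a/\sigma_0$, and $\alpha=0$ is allowed. For model (3), $\gamma=0$ and $a=\alpha$.

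Suppose that $|w_0-1|\ge a$. If $w_0<1$, then as long as $i\le0$ the value $w$ does not increase, $\dot\varphi\ge0.9a$, and $\varphi$ jumps only upwards. Hence $i=1$ within the time $4/a$, and this pulse lasts $O(1)$. If $w_0>1$, a negative pulse appears in the same way. Let $t_1$ be the end of this pulse. Then

$$t_1=O(1/a),\qquad w(t_1)=w_0+O(b/a)\in I.$$

After $t_1$ the process consists of *steps*. A step is one cycle of the slower signal. It contains an idle interval, which ends at the next edge of the faster signal, followed by one pulse. Let $w_k,U_k$ be the values at the start of step $k$, and let $p_k>0$ be the width of its pulse. With $x_k$ as defined below, put $g_k=1-\{x_k\}$.

**Case 1: $w<1$.** Let $x_k$ be the time at which the step starts. Let $1/\hat r_0$ and $1/\hat r_1$ be the mean VCO frequencies over the idle interval and over the pulse. The idle interval lasts $g_k$ and leaves the part $d_k=1-g_k/\hat r_0$ of the VCO cycle for the pulse. Thus $p_k=\hat r_1d_k$.

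**Case 2: $w>1$.** Let $x_k$ be the VCO phase at the start of the step, and let $\hat r_0,\hat r_1$ be the two mean VCO frequencies. The idle interval lasts $g_k/\hat r_0$, so $p_k=d_k=1-g_k/\hat r_0$.

In both cases a step lasts $O(1)$, and

$$x_{k+1}=\lfloor x_k\rfloor+1+\hat r_1d_k,\qquad d_k=1-g_k/\hat r_0,\qquad U_{k+1}=U_k-bp_k.\tag{6}$$

Define the following functions of $w$:

$$(r_0,r_1)=\begin{cases}\big(1/w,\ 1/(w+\alpha)\big),&w<1,\\ (w,\ w-\alpha),&w>1,\end{cases}\qquad \lambda=\frac{r_1}{r_0},\qquad\mu=1-\lambda.\tag{7}$$

If $z=0$, then $\hat r_0=r_0(w_k)$ and $\hat r_1=r_1\big((w_k+w_{k+1})/2\big)$. In this case (6) is a common form of Cases 1 and 3 of [5].

Let $t_{\rm acq}$ be the first $t\ge t_1$ with $U\le a$. We call $[t_1,t_{\rm acq}]$ the *acquisition stage*. On it $w$ moves monotonically towards 1, and the VCO is not overloaded.

**Lemma 1.** *Suppose that $n$ consecutive steps of the acquisition stage change $w$ by $\Delta w$, and that $U_k\ge U_{\min}$ for all of them. Then*

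$$n\le100|\Delta w|/b+1/U_{\min}.\tag{8}$$

*Moreover,*

$$t_{\rm acq}=O(1/b),\qquad N_\varepsilon\ge t_{\rm acq}-O(1/a).\tag{9}$$

*Proof.* Since $U\ge\alpha+10\gamma$, we have $\hat r_1\ge1$ and $\hat r_0\ge1+0.9U_k$. Call a step *weak* if $U_k<1/10$ and $\{x_k\}<1/4$, and *strong* otherwise. For a strong step,

$$p_k\ge d_k\ge\max(\{x_k\},\,1-1/\hat r_0)>1/20.$$

If $U_k<1/10$, then $\hat r_0,\hat r_1\le1+1.25U_k$, and (6) gives

$$x_{k+1}-x_k-1=(1-d_k)(\hat r_0-1)+d_k(\hat r_1-1)\in[0,2U_k].$$

For a weak step $1-d_k\ge2/3$, so this increment is at least $U_k/2$.

Take a maximal run of weak steps, and let $U$ be the value of $U_k$ at its last step. The run has fewer than $1+1/(2U)<1/U$ steps. At the next step $\{x\}\in[0.25,0.45)$, and afterwards $\{x\}$ grows by at most $2U$ per step. So at least $1/(4U)$ strong steps precede the next weak step.

Therefore $n$ is at most $1/U_{\min}$ plus five times the number of strong steps. This proves (8) and the first relation in (9). The second relation holds because a weak run has at most $1/a$ steps and a strong step has a pulse wider than $\varepsilon$. ∎

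## IV. Mean VCO frequency for a frozen capacitor voltage

For $z=0$ and constant $w$, the first equation in (6) becomes the increasing map

$$F_w(x)=\lfloor x\rfloor+1+r_1\Big(1-\frac{1-\{x\}}{r_0}\Big)=\lambda x+\mu(\lfloor x\rfloor+1)+r_1.\tag{10}$$

As in [9], [10], introduce

$$P_\lambda(\rho)=\mu^2\sum_{j\ge1}\lambda^{j-1}\lfloor j\rho\rfloor=\rho-\mu^2\sum_{j\ge1}\lambda^{j-1}\{j\rho\}.\tag{11}$$

This function is strictly increasing and right-continuous, and it jumps at every rational point. Hence the following conditions define $\rho(w)$ and $\nu(w)$ uniquely:

$$P_\lambda(\rho-)\le r_1\le P_\lambda(\rho),\qquad \nu=\begin{cases}1/\rho,&w<1,\\ \rho,&w>1.\end{cases}\tag{12}$$

Put $\nu(1)=1$ and

$$J(w)=\int_w^{1\mp\alpha}\frac{dy}{\nu(y)-y},\tag{13}$$

where the upper sign is taken for $w<1$ and the lower sign for $w>1$.

Resonances will be measured by

$$D_L(\rho)=\sup_{s\in\mathbb R,\ 1\le n\le L}\Big|\sum_{j=0}^{n-1}\big(\{s+j\rho\}-\tfrac12\big)\Big|\in\big[\tfrac12,\tfrac L2\big].$$

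The inequalities of Koksma and Erdős–Turán [14, Ch. 2, Theorems 5.1 and 2.5] state that, for any real $y_1,\dots,y_n$,

$$\sum_j\big(\{y_j\}-\tfrac12\big)=O\Big(\frac nL+\sum_{m=1}^L\frac1m\Big|\sum_je^{2\pi\sqrt{-1}\,my_j}\Big|\Big).$$

For an arithmetic progression with difference $\rho$ and $n\le L$ terms, the inner sum is at most $\min(L,1/\mathrm{dist}(m\rho,\mathbb Z))$ in modulus. Integration gives

$$\int_0^1D_L(\rho)\,d\rho=O(\ln^22L).\tag{14}$$

We write $D=D_{\lceil1/\alpha\rceil}$.

**Lemma 2.** *For $w\in I$ the following hold.*

*(a) $F_w^n(x)=x+n\rho+O(\alpha D(\rho))$ for all $x$ and all $n\ge0$.*

*(b) The function $\nu$ is continuous and nondecreasing, and $\nu=1$ for $U\le\alpha$. For $U\ge\alpha$ the difference $\nu-w$ has the sign of $1-w$, and $\alpha/4\le|\nu-w|\le\alpha$.*

*(c) An interval of $w$ on which $\rho$ takes no rational value with denominator at most $Q$ has length $O_\alpha(e^{-c\alpha Q})$.*

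*Proof.* (a) We use the function of [11] (see also [12, Section 5]),

$$h(s)=1+\frac{r_1}\mu+\mu\sum_{j\ge1}\lambda^{j-1}\lfloor s-j\rho\rfloor.$$

It is nondecreasing and satisfies

$$h(s+1)=h(s)+1,\qquad h(s+\rho)=\lambda h(s)+\mu(\lfloor s\rfloor+1)+r_1.$$

By (12),

$$h(0)=\frac{r_1-P_\lambda(\rho-)}\mu\ge0,\qquad h(1-)=1+\frac{r_1-P_\lambda(\rho)}\mu\le1.$$

Thus $\lfloor s\rfloor\le h(s)\le\lfloor s\rfloor+1$. It follows that $x\ge h(s)$ implies $F_w(x)\ge h(s+\rho)$, and that $x<h(s)$ implies $F_w(x)<h(s+\rho)$. Therefore $|F_w^n(x)-x-n\rho|$ does not exceed the oscillation of $h(s)-s$.

Up to an additive constant, $s-h(s)$ equals

$$\mu\sum_{j\ge1}\lambda^{j-1}\big(\{s-j\rho\}-\tfrac12\big)=\mu^2\sum_{n\ge1}\lambda^{n-1}\sum_{j=1}^n\big(\{s-j\rho\}-\tfrac12\big).$$

The inner sum is bounded by $(1+n/L)D_L(\rho)$, so the whole expression is bounded by $(\mu+1/L)D_L(\rho)$. Take $L=\lceil1/\alpha\rceil$ and note that $\mu=O(\alpha)$.

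(b) On each side of $w=1$ the map $F_w$ increases with $U$, so $\rho$ is nondecreasing in $U$ by (a). If $\rho'<\rho(w)<\rho''$, then $P_\lambda(\rho')<r_1<P_\lambda(\rho'')$. These inequalities persist for nearby $w$, which proves continuity. For $U\le\alpha$ we have $P_\lambda(1-)=\lambda\le r_1\le1=P_\lambda(1)$, so $\rho=1$.

Let $U>\alpha$. Then $\rho\ge r_1>1$. For $y>0$ and $s\in[(j-1)y,jy]$ we have $\{jy\}\le\{s\}+jy-s$. Averaging in $s$ and summing in $j$ gives

$$\sum_{j=1}^n\{jy\}\le\frac{ny}2+\frac1y\int_0^{ny}\{s\}\,ds\le\frac{n(1+y)}2.$$

Sum by parts in (11) and let $1+y$ increase to $\rho$. This yields $r_1\ge P_\lambda(\rho-)\ge\rho(1-\mu/2)$. Hence $\rho\le\min(r_0,2r_1)$, and

$$\bar d=1-\frac{\rho-r_1}{\mu r_0}\in[\tfrac12,1].$$

By (7), $w-\nu=\alpha\bar d$ for $w>1$, and $\nu-w=\alpha\bar d\,r_1/\rho$ for $w<1$. This proves the bounds.

(c) Let $w,w'$ belong to the interval, with $w'$ farther from 1. By (b), both have $U>\alpha$. The first form of (10) gives $F_{w'}\ge F_w+\delta$, where $\delta=c\alpha|w-w'|$.

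The proof of (a) applies to $F_w+\delta$, with the same $\lambda$ and with $r_1+\delta$ in place of $r_1$. The rotation number $\hat\rho$ of this map lies in $[\rho(w),\rho(w')]$, and

$$\delta\le P_\lambda(\hat\rho)-P_\lambda(\rho(w)-).$$

The first $Q$ terms of the two series coincide, and $\hat\rho-\rho(w)<1$. Thus $\delta\le\mu^2\sum_{j>Q}(j+1)\lambda^{j-1}$. It remains to use $\mu\ge c\alpha$. ∎

## V. Duration of the acquisition stage

We give two estimates, both for $|w_0-1|\ge a$. The first will be used for $\alpha\ge cb^{1/3}$ and the second for smaller $\alpha$.

### A. Passage along the staircase

**Proposition 1.** *For model (3), the difference $t_{\rm acq}-\sigma J(w_0)$ is $O\big((\alpha b)^{-1/2}\ln^2(2/\alpha)\big)$. It is also $O_\alpha(\ln^2(1/b))$.*

*Proof.* The interval $[t_0,t_1]$ contributes $O(1/\alpha)$ both to the time and to $\sigma J$. Take $[t',t'']\subset[t_1,t_{\rm acq}]$, and let $\rho'\ge\rho''$ be the values of $\rho(w(t))$ at its ends. For $n$ whole steps inside this interval, monotonicity gives

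$$F^n_{w(t'')}(x_k)\le x_{k+n}\le F^n_{w(t')}(x_k).$$

By Lemma 2(a),

$$x_{k+n}-x_k=n\rho'+O\big(\alpha D(\rho')+\alpha D(\rho'')+n(\rho'-\rho'')\big).$$

Over these steps the pair $(t,\theta)$ increases by $(x_{k+n}-x_k,\,n)$ in Case 1 and by $(n,\,x_{k+n}-x_k)$ in Case 2. The incomplete steps at the ends last $O(1)$, and on them $|\dot\theta-\nu(w)|\le2\alpha$. Finally, $\nu(w)$ changes by at most $\rho'-\rho''$. Therefore, for $t\in[t',t'']$,

$$G(t):=\int_{t'}^t\big(\dot\theta-\nu(w)\big)\,ds=O\big(\alpha D(\rho')+\alpha D(\rho'')+(t''-t')(\rho'-\rho'')\big).\tag{15}$$

Equations (3) give the exact identity $\sigma\dot w=\dot\theta-w$. Hence

$$E:=\sigma\big(J(w(t'))-J(w(t''))\big)-(t''-t')=\int_{t'}^{t''}\frac{dG}{\nu(w)-w}.$$

Suppose that $\rho'-\rho''\le\alpha$. Then $\nu$ changes by at most $\alpha$, and by Lemma 2(b) $w$ changes by at most $2\alpha$. So both the modulus and the variation of $1/(\nu-w)$ are $O(1/\alpha)$. Integration by parts gives

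$$E=O\big(D(\rho')+D(\rho'')+(t''-t')(\rho'-\rho'')/\alpha\big).\tag{16}$$

Put $M=(\alpha b)^{-1/2}\ge1/\alpha$. By (14) and averaging over $s$, there is a grid $s+\mathbb Z/M$ such that the sum of $D$ over its points in $[1,2W]$ is $O(M\ln^2(2/\alpha))$. Cut the stage at the moments when $\rho(w(t))$ first reaches the grid points. At the two ends of the stage use $D\le1/\alpha$. The sum of the errors (16) is

$$O\big(M\ln^2(2/\alpha)+t_{\rm acq}/(\alpha M)\big).$$

By (9), $t_{\rm acq}/(\alpha M)=O(M)$. This proves the first estimate.

For the second estimate, choose $Q=O_\alpha(\ln(1/b))$ so that the lengths in Lemma 2(c) are $O_\alpha(b)$. Cut the stage at the ends of the level sets on which $\rho$ is a fraction with denominator at most $Q$. There are $O(Q^2)$ pieces. On a level set, (16) gives $E=O_\alpha(1)$. Between level sets $w$ changes by $O_\alpha(b)$, so the duration and the change of $\sigma J$ are $O_\alpha(1)$ by Lemmas 1 and 2(b). ∎

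### B. Small gain

If $g_k$ is replaced by $1/2$ and $\alpha$ by zero, the mean of $i$ becomes $1-w/2$ for $w<1$ and $-1+1/(2w)$ for $w>1$. This is the averaged model. It reaches $w=1$ in the time $J_0(w_0)/b$, where

$$J_0(w)=\begin{cases}2\ln(2-w),&w\le1,\\ w-1+\frac12\ln(2w-1),&w\ge1.\end{cases}\tag{17}$$

The division into blocks in the next proof follows the classical method of counting lattice points under a convex curve (see [15]). Here the curve is not given in advance, since it depends on the fractional parts that are being summed.

**Proposition 2.** *Let $L\ge1/c$ be an integer such that $\alpha\le c/L$, $\gamma\le L^{-2}$ and $b\le L^{-3}$. Then*

$$t_{\rm acq}=\frac{J_0(w_0)}b+O\Big(\frac{\ln^2L}{bL}+\frac1a\Big).$$

*Proof.* By Lemma 1, the interval $[t_0,t_1]$ and the steps with $U_k<1/L$ contribute $O(1/(bL)+1/a)$ both to the time and to $J_0/b$. Divide the remaining $O(1/b)$ steps into blocks of $L$ steps. The last block may be shorter.

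Consider a block that starts at $w=w_*$, and put $\rho_*=r_1(w_*)+\mu(w_*)/2$. Within the block $w$ changes by $O(L^{-2})$, so (6) gives

$$x_{k+1}-x_k=\rho_*+\mu(w_*)(g_k-\tfrac12)+O(L^{-2}).$$

Let $S$ be the largest modulus of an initial partial sum of $g_k-\frac12$ in the block. If $|\rho-\rho_*|\le L^{-2}$, then the points $x_k$ differ from a progression $s+j\rho$ by at most $\delta=O(\alpha S+1/L)$. Hence

$$\{s+\delta+j\rho\}-2\delta\le\{x_k\}\le\{s-\delta+j\rho\}+2\delta.$$

Summing, we obtain $S\le D_L(\rho)+O(\alpha LS+1)$. Since $\alpha L\le c$, it follows that $S=O(D_L(\rho))$. Averaging over $\rho$ gives

$$S=O\Big(L^2\int_{|\rho-\rho_*|\le L^{-2}}D_L(\rho)\,d\rho\Big).$$

We have $|d\rho_*/dw_*|\ge1/2$. So the blocks whose interval of integration contains a given $\rho$ start in a $w$-interval of length $O(L^{-2})$. By (8) with $U_{\min}=1/L$, there are $O(1/(bL^3))$ such blocks. By (14), the sum of $S$ over all blocks is $O(\ln^2L/(bL))$. The same bound therefore holds for all partial sums of $g_k-\frac12$.

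Let $T_k$ be the duration of step $k$. With errors $O(1/L)$, we have $T_k=1/w_k$ and $p_k=1/w_k-g_k$ in Case 1, and $T_k=1$ and $p_k=1-g_k/w_k$ in Case 2. By (17),

$$\frac{J_0(w_k)-J_0(w_{k+1})}b=T_k-\psi(w_k)(g_k-\tfrac12)+O(1/L),$$

where $\psi=2/(2-w)$ in Case 1 and $\psi=2/(2w-1)$ in Case 2. The sequence $\psi(w_k)$ is bounded and monotone. Summation by parts completes the proof. ∎

Now fix a small $\alpha$, take $\gamma=0$ and $L=\lfloor c/\alpha\rfloor$, and let $b\to0$ in both propositions. Comparing the two expressions for $bt_{\rm acq}$, we obtain

$$\alpha J(w_0)=J_0(w_0)+O\big(\alpha\ln^2(2/\alpha)\big),\qquad|w_0-1|\ge\alpha.\tag{18}$$

For the remaining $\alpha<1$ this relation holds because $\alpha J$ and $J_0$ are bounded.

## VI. Duration of the settling stage

We return to model (3). The settling stage begins at $t_{\rm acq}$. For a frequency step with $0<|w_0-1|<\alpha$ it begins at $t_0$, and we put $t_{\rm acq}=t_0$. Let $\eta=b/\alpha^2=1/(\alpha\sigma)$, and let $\eta_0$ be a small absolute constant.

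**Case S1: $\eta\le\eta_0$ (strong damping).** Number the steps from zero, beginning with the first step that starts with $U\le\alpha$, and denote this value of $U$ by $U_*$. For a frequency step with $|w_0-1|<\alpha$, step zero is the possibly incomplete step that starts at $t_0$.

While $0<U_k\le\alpha$, we have $\hat r_1\le1$, $p_k<1$ and $\{x_{k+1}\}=\hat r_1d_k$. For $k\ge1$, equations (6) take the form

$$(w_k+\alpha+bp_k/2)\,p_k=U_k+w_kp_{k-1}\qquad\text{in Case 1},$$

$$w_kp_k=U_k+(w_k-\alpha+bp_{k-1}/2)\,p_{k-1}\qquad\text{in Case 2}.$$

Put $q_k=\alpha p_k/U_k$, so that $U_{k+1}=U_k(1-q_k/\sigma)$. We have $q_0\le2$. Indeed, after acquisition $U_*=\alpha-O(b)\ge\alpha/2$, and for a small frequency step $p_0\le U_*$.

Suppose that $q_{k-1}\le2$. Then $U_k>0$, the VCO is not overloaded, and both equations give

$$q_k=\mu(w_k)+\lambda(w_k)q_{k-1}+O(1/\sigma)$$

with an absolute constant. Here $\mu\ge\alpha/2$ and $1/\sigma=\alpha\eta$. For small $\eta_0$, induction shows that $q_k\le2$ for all $k$, and that

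$$|q_k-1|\le(1-\alpha/2)^k+O(\eta).$$

Consequently $\ln(U_*/U_k)=(1+O(\eta))k/\sigma+O(\eta)$. For $k\ge k_*=(2/\alpha)\ln(1/\eta)$ we get

$$\ln p_k=\ln(U_*/\alpha)-(1+O(\eta))k/\sigma+O(\eta).$$

These steps contain one reference edge each, so $k$ steps last $k+O(1)$. Write $[y]_+=\max(y,0)$. Using $\sigma\eta=1/\alpha$ and (9), we obtain

$$N_\varepsilon=t_{\rm acq}+\sigma\Big[\ln\frac{U_*}{\alpha\varepsilon}\Big]_++O\Big(\frac1\alpha\ln\frac1\varepsilon+k_*\Big).\tag{19}$$

Note that $k_*=2b^{-1/2}\sqrt\eta\,\ln(1/\eta)$ is both $O(b^{-1/2})$ and $O_\alpha(\ln(1/b))$.

**Case S2: $\eta>\eta_0$ (moderate or weak damping).** Now the pulses may change sign, and further slips may occur. We state the required estimate in a form that also covers higher-order filters.

**Lemma 3.** *Let $X=(\varphi,\xi)$, where the vector $\xi$ is continuous in time. Suppose that $\dot X=\sqrt b\,(B_0X+B_1i)$ between slips, as long as there is no overload. Let $K\ge1$ bound $\|B_0\|$, $|B_1|$ and the initial value of $|X|$.*

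*Let $V=|X|^2+\kappa V_1$, where $V_1$ is a quadratic form with $|V_1|\le|X|^2$. Assume that $\dot V\le-\vartheta|X|^2$ along the linear system $\dot X=B_0X+B_1\varphi$, with $0<\vartheta\le1$.*

*If $0\le\kappa\le c$ and $\sqrt b\le c\vartheta$, then all pulses wider than $\varepsilon$ end within the time $O\big(\ln(1/\varepsilon)/(\vartheta\sqrt b)\big)$. The constants depend only on $K$.*

*Proof.* Consider a period $[n,n+1]$ with $|X(n)|\le2K$. Slips reduce $|X|$, so $|X|\le3K$ on this period. Then $\dot\theta=1+O(\sqrt b)$, and there is no overload.

Suppose that the period contains no slip. By (4), $\int i\,dt$ lies between the minimum and the maximum of $\varphi$, and $\int|i|\,dt\le2\max|\varphi|$. Hence $X$ changes by $O(\sqrt b\,|X(n)|)$, and

$$X(n+1)=X(n)+\sqrt b\,\big(B_0X(n)+B_1\varphi(n)\big)+O(b|X(n)|).$$

Since $\sqrt b\le c\vartheta$, this gives $V(n+1)\le(1-c\vartheta\sqrt b)V(n)$.

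Suppose that the period contains a slip. Each slip lowers $\varphi^2$ by at least 1 and changes $\kappa V_1$ by at most $1/4$. The continuous motion changes $V$ by $O(\sqrt b)$. Thus $V$ falls by at least $1/2$, and the same inequality holds.

By induction, $|X(n)|\le2K$ for all $n$, and $V$ decays geometrically. Once $|\varphi|\le\varepsilon$ holds permanently, (4) shows that no later pulse is wider than $\varepsilon$. ∎

For model (3) take $\xi=(w-1)/\sqrt b$. Then $\dot\varphi=-\sqrt b\,(\xi+2\zeta i)$ and $\dot\xi=\sqrt b\,i$. In Case S2 we have $2\zeta<\eta_0^{-1/2}$, and $|\xi|\le2\zeta$ at $t_{\rm acq}$. Take $V_1=\varphi\xi$ and $\kappa=c\zeta$. Along the linear system,

$$\dot V=-4\zeta\varphi^2+\kappa(\varphi^2-\xi^2-2\zeta\varphi\xi)\le-\tfrac\kappa2|X|^2.$$

Thus $\vartheta=\kappa/2$, and $\vartheta\sqrt b$ is a constant multiple of $\alpha$. The condition $\sqrt b\le c\vartheta$ follows from $\sigma\ge\sigma_0$. Lemma 3 and (9) give

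$$N_\varepsilon=t_{\rm acq}+O\big(\alpha^{-1}\ln(1/\varepsilon)\big).\tag{20}$$

## VII. Full formula for the pull-in time

The two stages together give the main result.

**Theorem 1.** *For every $W\ge2$ there is $\sigma_0$ with the following property. Let (5) hold for model (3). Suppose that either the process is a frequency step with $w_0\ne1$, or $|w_0-1|\ge\alpha$ and the initial phases and PFD state are arbitrary. Then*

$$\boxed{N_\varepsilon=\sigma\Big[J(w_0)+\ln\frac1\varepsilon\Big]_++O\Big(b^{-2/3}\ln^2\frac1b+\frac1\alpha\ln\frac1\varepsilon\Big),}\tag{21}$$

*where $J$ is given by (7) and (11)–(13), and the constant depends only on $W$. The error is also $O_\alpha\big(\ln^2(1/b)+\ln(1/\varepsilon)\big)$.*

*Proof.* Let $|w_0-1|\ge\alpha$. If $\alpha\ge cb^{1/3}$, apply Proposition 1. Otherwise apply Proposition 2 with $L=\lfloor b^{-1/3}\rfloor$, followed by (18). In both cases

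$$t_{\rm acq}=\sigma J(w_0)+O\big(b^{-2/3}\ln^2(1/b)+1/\alpha\big).$$

In Case S1, insert this into (19) and use $\sigma\ln(U_*/\alpha)=O(1)$. In Case S2, use (20) and note that $\sigma=O(1/\alpha)$, so that $\sigma\ln(1/\varepsilon)$ is within the error.

For a frequency step with $|w_0-1|<\alpha$, Lemma 2(b) gives $J(w_0)=\ln(|w_0-1|/\alpha)$. So (21) follows directly from (19) or (20).

The last assertion follows in the same way from the second estimate of Proposition 1. ∎

For fixed $\varepsilon$ and $w_0$ with $|w_0-1|\ge\alpha$, the main term in (21) has order $1/b$. Since $b<1/\sigma$, the relative error is $O(\sigma^{-1/3}\ln^2\sigma)$, whatever the damping. Multiplying (21) by $T_{\rm ref}$ gives (1). The estimate is uniform, so it can be maximized over any frequency range on which (5) holds. This yields the pull-in time of [5].

### A. Temporary locks

**Theorem 2.** *Let (5) hold and $|w_0-1|>\alpha$. Every rational $\nu_*$ strictly between $\nu(w_0)$ and 1 is taken by $\nu$ on an interval $[w^-,w^+]$ of positive length. The loop stays in this interval for*

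$$\sigma\Big|\ln\frac{\nu_*-w^-}{\nu_*-w^+}\Big|+O_\alpha(1)\tag{22}$$

*reference periods. During this time $\theta(t)-\nu_*t$ changes by $O(1)$.*

*The set of $w$ with irrational $\nu(w)$ has measure zero. Hence $J(w_0)$ is the sum of the moduli of the logarithms in (22) over all plateaus, cut to the interval of integration in (13).*

*Proof.* Let $\rho_*$ correspond to $\nu_*$ by (12). As $w$ moves from $w_0$ towards 1, the value $r_1$ passes from above $P_\lambda(\rho_*)$ to below $P_\lambda(\rho_*-)$. These three quantities are continuous in $w$, and $P_\lambda(\rho_*-)<P_\lambda(\rho_*)$. So $r_1$ lies strictly between the other two on an open set of $w$. By Lemma 2(b), the level set is a closed interval.

The two dynamical statements are (16) and (15) with $\rho'=\rho''$ and $D\le1/\alpha$. By Lemma 2(c), the irrational set in $I$ has measure $O_\alpha(Q^2e^{-c\alpha Q})$ for every $Q$, so its measure is zero. ∎

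Thus, at fixed gain and large capacitance, almost all of the acquisition time is spent in phase lock at wrong frequencies.

## VIII. Comparison with the averaged model

For an integer $m$ we have $P_\lambda(m)=m$ and $P_\lambda(m-)=m-\mu$. So $\rho=m$ exactly when $m-\mu\le r_1\le m$.

### A. Example 1: subharmonics

Let $m\ge2$ and $\alpha<1/m$. The plateau $\nu=1/m$ is

$$\frac1m-\alpha\le w\le\frac{1+\alpha}m-\alpha.$$

By (22), to leading order a loop that crosses it stays on the $m$-th subharmonic for $RC\ln\frac m{m-1}$ seconds. This time depends neither on the pump current nor on the VCO gain.

For $\alpha=0.4$ and $m=2$ the plateau is $[0.1,0.3]$, and crossing it takes $RC\ln2\approx0.693\,RC$. The averaged model (17) gives $5RC\ln(19/17)\approx0.556\,RC$. The true time is about 25% longer, and this discrepancy persists as $C\to\infty$.

### B. Example 2: harmonics

For every $\alpha<1$ the plateau $\nu=2$ has the upper end $w=2+\alpha$. At that point $\alpha J'=1$, whereas $J_0'=2w/(2w-1)>6/5$. So $\alpha J-J_0$ is not constant. At fixed gain the averaged model therefore does not give the leading term of $N_\varepsilon$ for all $w_0$, even if a settling time independent of $w_0$ is added to it.

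### C. Example 3: narrow-band loops

Fix $w_0\ne1$ and $\varepsilon$. If $\alpha\to0$ and $\sigma\to\infty$, then (18) and (21) give $bN_\varepsilon\to J_0(w_0)$. For fixed damping $\zeta$ and $b\to0$ they give

$$T_{\rm ref1\to ref2}=\frac{C\,\omega_{\rm ref2}}{K_{\rm vco}I_p}\Big(J_0(w_0)+O\big(b^{1/3}\ln^2(1/b)\big)\Big).$$

If the equivalent loop is understood as the averaged model, this proves Gardner's conjecture for the pull-in time of narrow-band loops. Examples 1 and 2 show that a small natural frequency alone is not sufficient.

## IX. Higher-order loops

Consider a passive RC impedance with a pole at zero, written in Foster form:

$$H(s)=R+\frac1{Cs}+\sum_{j=1}^n\frac{R_j}{1+R_jC_js},\qquad R\ge0,\quad R_j,C_j>0,\quad n\ge1.$$

The usual third-order loop has $R=0$ and $n=1$. Put $\alpha_j=K_{\rm vco}I_pR_jT_{\rm ref}$ and $\tau_j=R_jC_j/T_{\rm ref}$. The model becomes

$$\dot w=bi,\qquad\tau_j\dot z_j=-z_j+\alpha_ji,\qquad\dot\theta=\max\Big(0,\,w+\alpha i+\sum_jz_j\Big).\tag{23}$$

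We assume that $|z_j|\le\alpha_j$ initially. This holds after a frequency step, and it is preserved in time. Put $\gamma=\sum_j\alpha_j$, $A=\alpha+\gamma$ and $\Lambda=1+\max_j\tau_j$.

**Theorem 3.** *Let $1/W\le w_0\le W$, and let the initial phases and PFD state in (23) be arbitrary.*

*(a) Fix the filter, $K_{\rm vco}$ and $I_p$. For sufficiently small $T_{\rm ref}$ and $0<\varepsilon\le1/20$,*

$$N_\varepsilon=\frac{J_0(w_0)}b+O\Big(b^{-3/4}\ln^2\frac1b+b^{-1/2}\ln\frac1\varepsilon\Big).$$

*(b) Fix $\alpha,\alpha_j,\tau_j$ with $A\Lambda\le c(W)$. There is a nondecreasing function $\nu$ on $I$, independent of $b$, with the following properties. For fixed $w_0$ with $|w_0-1|>A$ and for $b\to0$, the equality $|w-1|=A$ is first reached at the time*

$$\frac Ab\int_{w_0}^{1\mp A}\frac{dw}{\nu(w)-w}+O(b^{-1/2}).$$

*For every integer $m\ge2$ with $m+A\le W$, we have $\nu=m$ on the interval $m+A-A/(m+A)<w<m+A$.*

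*In each part the constants may depend on $W$ and on the fixed data.*

### A. High reference frequency

*Proof of (a).* The ratios $\alpha/\sqrt b$ and $\alpha_j/\sqrt b$ and the products $\tau_j\sqrt b$ do not depend on $T_{\rm ref}$. In particular, $a$ is a constant multiple of $\sqrt b$.

If $|w_0-1|\ge a$, Proposition 2 with $L=\lfloor cb^{-1/4}\rfloor$ gives the stated formula for $t_{\rm acq}$, and (9) gives the lower bound for $N_\varepsilon$. If $|w_0-1|<a$, then $J_0(w_0)/b=O(b^{-1/2})$. It remains to bound the settling time from a state with $U\le a$.

Put $c_j=\sqrt{C/C_j}$, $\xi_0=(w-1)/\sqrt b$ and $\xi_j=z_j/(c_j\sqrt b)$. These variables are bounded in such a state. The linear system of Lemma 3 is

$$\dot\varphi=-\frac\alpha{\sqrt b}\varphi-\xi_0-\sum_jc_j\xi_j,\qquad\dot\xi_0=\varphi,\qquad\dot\xi_j=c_j\varphi-\frac{\xi_j}{\tau_j\sqrt b}.$$

It does not depend on $T_{\rm ref}$, and $|X|^2$ is nonincreasing along it. If $|X|^2$ is constant on a solution, then $\xi_j\equiv0$ for $j\ge1$, hence $\varphi\equiv0$, and hence $\xi_0\equiv0$. So the system is asymptotically stable and has a strict quadratic Lyapunov function $V_1$. Lemma 3, with a small fixed $\kappa$, bounds the settling time by $O(b^{-1/2}\ln(1/\varepsilon))$. ∎

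### B. Large capacitance

The monotonicity of $F_w$ is replaced by the following comparison principle. Its proof is in the spirit of non-oscillation arguments for delay equations [16].

**Lemma 4.** *Let $A\Lambda\le c(W)$. Consider two solutions of (23) for $t\ge t'$ in which the first equation is replaced by prescribed functions $w^{(1)}(t)\le w^{(2)}(t)$ with values in $I$. Then*

$$\theta^{(2)}(t)-\theta^{(2)}(t')\ge\theta^{(1)}(t)-\theta^{(1)}(t')-3.$$

*Proof.* Both VCO frequencies lie in $[1/(4W),3W]$. Add an integer to $\theta^{(2)}$ so that $\delta=\theta^{(2)}-\theta^{(1)}$ starts in $[2,3)$. It suffices to show that $\delta$ stays positive. Suppose that $t$ is its first zero.

Put $\ell=i+\lfloor\theta\rfloor$ for each solution. Initially $\ell^{(2)}\ge\ell^{(1)}$. When the edges of a solution are not simultaneous, the PFD rule adds one to $\ell$ at a reference edge and then projects $\ell$ onto $[\lfloor\theta\rfloor-1,\lfloor\theta\rfloor+1]$. This rule preserves the order while $\delta>0$.

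Simultaneous edges set $\ell=\theta$. If this happens in the first solution, the order is kept because $i^{(2)}\ge0$ after a reference edge. If it happens in the second solution, the order is kept because $\lfloor\theta^{(1)}\rfloor\le\theta^{(2)}-1$. Thus on $[t',t)$,

$$i^{(2)}-i^{(1)}\ge-f,\qquad f=\lfloor\theta^{(2)}\rfloor-\lfloor\theta^{(1)}\rfloor\ge0.$$

The integral of $f$ over a time interval of length at most one is $O(\max\delta)$, with the maximum taken over that interval. To see this, use $\theta^{(1)}$ as the variable of integration, and note that $\lfloor x+y\rfloor-\lfloor x\rfloor$ has mean $y$ over a period in $x$.

Choose $s\in[t',t)$ that maximizes $\delta(s)e^{s/(2\Lambda)}$. Then $\delta(v)\le\delta(s)e^{(s-v)/(2\Lambda)}$ for all $v\in[t',t]$. Solve the linear equations for $z_j$ and integrate from $s$ to $t$. The input at time $v$ enters $\delta(t)-\delta(s)$ with a weight between 0 and $A\min(1,e^{-(s-v)/\Lambda})$. Therefore

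$$\delta(s)-\delta(t)\le2A\Lambda e^{-(s-t')/\Lambda}+A\int_{t'}^t\min\big(1,e^{-(s-v)/\Lambda}\big)f(v)\,dv.$$

The first term comes from the initial values of $z_j$. It is at most $A\Lambda\delta(s)$, since $\delta(s)\ge2e^{-(s-t')/(2\Lambda)}$. Splitting the integral into unit intervals bounds the second term by

$$O\Big(A\delta(s)\sum_{k\in\mathbb Z}e^{-|k|/(2\Lambda)}\Big)=O(A\Lambda)\,\delta(s).$$

For small $A\Lambda$ we get $\delta(t)>0$, a contradiction. ∎

*Proof of (b).* Let $w$ be constant. Apply Lemma 4 to a solution and its integer time shifts. The sequence $\theta(k)-\theta(0)$ is then additive up to an error of 3, so it equals $k\nu(w)+O(1)$ for some number $\nu(w)$. By the same lemma, $\nu(w)$ does not depend on the solution and is nondecreasing in $w$.

Equations (23) give

$$\frac d{dt}\Big(\theta+\sum_j\tau_jz_j\Big)=w+Ai.\tag{24}$$

Hence $\nu-w=A\bar\imath$, where $\bar\imath$ is the mean of $i$.

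If $U>A$, then $\dot\theta-1$ has a constant sign. As in Section III, after a finite time the process consists of steps (6), and $i$ is zero or has the sign of $1-w$. In one step the faster signal has $\lfloor\hat r_1d_k\rfloor=O(p_k)$ more edges than the slower one. Thus $|\nu-1|=O(|\bar\imath|)$, and

$$A<U\le|\nu-w|+|\nu-1|=O(|\nu-w|/A).$$

So $1/(\nu-w)$ is bounded and has bounded variation on each component of $\{w\in I:U>A\}$.

Now let $b>0$. After a time $t_1=O(1)$, the function $w$ is monotone until $U=A$. Put

$$G(t)=\int_{t_1}^t\big(w+Ai-\nu(w)\big)\,ds.$$

Divide time into intervals of length $b^{-1/2}$. On each of them, compare the solution with the two solutions in which $w$ is frozen at its end values. By Lemma 4 and (24), $G$ changes on the interval by $O(1+b^{-1/2}|\Delta\nu|)$, where $\Delta\nu$ is the change of $\nu(w)$. Hence $G(t)=O(t\sqrt b+b^{-1/2})$. Since $Ai=(A/b)\dot w$, integration by parts gives

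$$\frac Ab\int_{w(t_1)}^{w(t)}\frac{dw}{\nu-w}-(t-t_1)=\int_{t_1}^t\frac{dG}{\nu-w}=O(t\sqrt b+b^{-1/2}).$$

For small $b$ this forces $t=O(1/b)$. So $U=A$ is reached, and the stated formula follows.

Finally, let $w=m+Ap$ with $1-1/(m+A)<p<1$. Prescribe $i=-1$ on the intervals $[k-p,k)$ and $i=0$ elsewhere, and take the periodic responses $z_j\in[-\alpha_j,0]$. By (24), $\theta$ gains exactly $m$ per period. Choose $\theta$ to be an integer at the times $k-p$. During an idle interval it gains at most $w(1-p)<1$, so no earlier VCO edge occurs there. The prescribed $i$ therefore obeys the PFD rule, and $\nu(w)=m$. ∎

## Conclusion

For the second-order CP-PLL with $\alpha<1$ and large $RC/T_{\rm ref}$, the time of locking after a frequency step within a fixed range is given by (21), uniformly in the damping. At fixed gain and tolerance the error is $O(\ln^2(1/b))$ cycles, while the transient lasts on the order of $1/b$ cycles. The acquisition stage then consists of temporary locks at rational frequency ratios, which the averaged model does not describe.

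The constant $\sigma_0$ and the constants in the error terms were not evaluated, and the exponent $2/3$ is not claimed to be optimal. Loops with small $RC/T_{\rm ref}$ are not covered. Such loops may fail to lock, since period-3 cycles exist for some parameters with $b>3$ [6]. For higher-order loops at fixed gain, only the acquisition stage was treated, and plateaus were established only at integer frequency ratios.

## References

[1] F. M. Gardner, *Phaselock Techniques*, 3rd ed. Wiley, 2005.

[2] R. E. Best, *Phase-Locked Loops: Design, Simulation, and Applications*, 6th ed. McGraw-Hill, 2007.

[3] F. M. Gardner, "Charge-pump phase-lock loops," *IEEE Trans. Commun.*, vol. 28, no. 11, pp. 1849–1858, 1980.

[4] M. van Paemel, "Analysis of a charge-pump PLL: a new model," *IEEE Trans. Commun.*, vol. 42, no. 7, pp. 2490–2498, 1994.

[5] N. Kuznetsov, M. Yuldashev, R. Yuldashev, M. Blagov, E. Kudryashova, O. Kuznetsova, and T. Mokaev, "Charge pump phase-locked loop with phase-frequency detector: closed form mathematical model," arXiv:1901.01468, 2019.

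[6] N. Kuznetsov, A. Matveev, M. Yuldashev, and R. Yuldashev, "Nonlinear analysis of charge-pump phase-locked loop: the hold-in and pull-in ranges," *IEEE Trans. Circuits Syst. I*, vol. 68, no. 10, pp. 4049–4061, 2021.

[7] P. K. Hanumolu, M. Brownlee, K. Mayaram, and U.-K. Moon, "Analysis of charge-pump phase-locked loops," *IEEE Trans. Circuits Syst. I*, vol. 51, no. 9, pp. 1665–1674, 2004.

[8] M. Althoff, A. Rajhans, B. H. Krogh, S. Yaldiz, X. Li, and L. Pileggi, "Formal verification of phase-locked loops using reachability analysis and continuization," *Commun. ACM*, vol. 56, no. 10, pp. 97–104, 2013.

[9] E. J. Ding and P. C. Hemmer, "Exact treatment of mode locking for a piecewise linear map," *J. Stat. Phys.*, vol. 46, pp. 99–110, 1987.

[10] Y. Bugeaud, "Dynamique de certaines applications contractantes, linéaires par morceaux, sur [0,1)," *C. R. Acad. Sci. Paris, Sér. I*, vol. 317, pp. 575–578, 1993.

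[11] R. Coutinho, *Dinâmica simbólica linear*, Ph.D. thesis, Technical University of Lisbon, 1999.

[12] M. Laurent and A. Nogueira, "Rotation number of interval contracted rotations," arXiv:1704.05130, 2017.

[13] O. Feely and L. O. Chua, "The effect of integrator leak in Σ-Δ modulation," *IEEE Trans. Circuits Syst.*, vol. 38, no. 11, pp. 1293–1305, 1991.

[14] L. Kuipers and H. Niederreiter, *Uniform Distribution of Sequences*. Wiley, 1974.

[15] M. N. Huxley, *Area, Lattice Points, and Exponential Sums*. Oxford University Press, 1996.

[16] I. Győri and G. Ladas, *Oscillation Theory of Delay Differential Equations with Applications*. Oxford University Press, 1991.
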